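# INTERFERENCE AND MARGIN MAXIMIZATION IN MODULAR ADDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The maximum $L_{2,b}$-margin of a product network that adds $n$ residues modulo $p$ was recently determined under the hypothesis that the network is interference-free (Anonymous, 2026). That work conjectures that the hypothesis can be dropped. Its unrestricted bounds leave a gap of $\nu^{s-1}$, where $\nu=n+1$ and $s=\nu/b$.

We remove the hypothesis for every fixed $s>1$ and every odd prime, once $n$ exceeds a power of $\log p$. Every global maximizer is then interference-free and consists of exactly $\nu$ sinusoidal neurons per frequency it uses. We also remove the hypothesis for every $n\ge2$ when $b$ is close to $\nu$.

In full generality the conjecture is false. For $p=3$ and ordinary weight decay, an explicit network with about $2\nu/3$ neurons beats every interference-free network by a factor exponential in $\nu$. A new upper bound shows that this factor cannot grow faster than exponentially.

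## 1 INTRODUCTION

Weakly regularized homogeneous networks are naturally studied through their maximum-margin solutions (Wei et al., 2019). For modular addition, Morwani et al. (2024) and Li et al. (2025) solved this problem for power activations when the norm exponent $b$ equals the homogeneity degree $\nu$. Their solutions use all frequencies.

Anonymous (2026) treats product networks in the range $2\le b\le\nu$, where sparse solutions appear. The main theorem of that paper gives the exact optimum $\gamma_{\rm IF}$ among *interference-free* networks. For the optimum $\gamma^*$ over all networks, it proves
$$\gamma_{\rm IF}\le\gamma^*\le\nu^{s-1}\gamma_{\rm IF},\qquad s=\nu/b,$$
and its Conjecture 20 asserts that $\gamma^*=\gamma_{\rm IF}$. We know of no earlier proof or counterexample in any case with $b<\nu$. Recent results on the emergence of Fourier features (He et al., 2026) and on their failure to emerge (Neelakantan Memana, 2026) concern training trajectories and do not determine $\gamma^*$.

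We establish the following.

- The equality $\gamma^*=\gamma_{\rm IF}$ holds for each fixed $s>1$ once $\nu\ge\lceil8\ln p\rceil^{C_s}$, and every maximizer is interference-free (Theorem 4).
- The same is true for every $n\ge2$ when $\nu-1/(4p)\le b<\nu$ (Theorem 5).
- The conjecture fails at $p=3$, $b=2$, where $\gamma^*/\gamma_{\rm IF}=e^{\Theta(\nu)}$ (Theorems 6 and 7).

## 2 PRELIMINARIES

**Networks.** Let $p$ be an odd prime, $\nu=n+1$, $2\le b\le\nu$, $s=\nu/b$ and $r=1/s$. An input $x=(a_1,\dots,a_n)\in\mathbb Z_p^n$ has label $y(x)=\sum_ta_t$. A product network $\theta$ is a finite list of neurons $\omega_i=(u_{i0},\dots,u_{in})\in(\mathbb R^p)^\nu$, with logits
$$f(x)[c]=\sum_iu_{i0}(c)\prod_{t=1}^nu_{it}(a_t).$$
We call $t=0,\dots,n$ the *slots*. The margin is $h(\theta)=\min_x\min_{c\ne y(x)}\big(f(x)[y(x)]-f(x)[c]\big)$, and $\|\theta\|_{2,b}^b=\sum_i\|\omega_i\|_2^b$. We write $\gamma^*$ for the supremum of the normalized margin $h(\theta)/\|\theta\|_{2,b}^\nu$ over all networks of all widths. A neuron with a zero weight vector contributes nothing to the logits and is discarded.

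**Fourier transform.** Put $\rho=e^{2\pi i/p}$ and $F=\{1,\dots,(p-1)/2\}$. Fourier coefficients are averages: $\tilde g(q)=\mathbb E_x\,g(x)\rho^{-q\cdot x}$. We expand the logits as
$$f(x)[y(x)-\delta]=\frac12\sum_{l\in\mathbb Z_p}\sum_{q\in\mathbb Z_p^n}z(l,q)\rho^{q\cdot x+l\delta}.\tag{1}$$
Here $z=\sum_iz_i$ and $z_i(l,q)=2\,\overline{\tilde u_{i0}(l)}\prod_{t=1}^n\tilde u_{it}(l+q_t)$.

For $j\in F$ and $T\subseteq[n]$, set
$$\beta_{ij}=z_i(j,0),\qquad\beta_j=z(j,0),\qquad A_j=|\beta_j|,\qquad\beta_{j,T}=z(j,-2j\mathbf 1_T).$$
The number $A_j$ is the *amplitude* of frequency $j$. The coefficient $\beta_{j,T}$ belongs to the copy of that frequency in which the operands in $T$ change sign. As in Anonymous (2026, Def. 5), a network is *interference-free* if $\beta_{j,T}=0$ for all $j$ and all $T\neq\emptyset$.

**The programme.** Let $\kappa_j(\delta)=1-\cos(2\pi j\delta/p)$. The *coverage* of an offset $\delta\neq0$ by $v\in\mathbb R_{\ge0}^F$ is $\sum_jv_j\kappa_j(\delta)$. Define
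$$\Gamma_s(p)=\max\Big\{\min_{\delta\ne0}\sum_jv_j\kappa_j(\delta):\ v\ge0,\ \sum_jv_j^r\le1\Big\},\qquad\Phi=\Gamma_s(p)^{-r}.\tag{2}$$
By homogeneity, $\Phi$ is the least value of $\sum_jv_j^r$ when every coverage is at least $1$.

Put $B_p=2(2p\nu)^{-\nu/2}$ and $L=\lceil8\ln p\rceil$. We use two results of Anonymous (2026).

**(F1)** (Theorem 8 and Proposition 9 there.) The largest normalized margin of an interference-free network is
$$\gamma_{\rm IF}=\nu^{1-s}B_p\Gamma_s(p).$$
It is attained with $\nu K$ neurons, where $K$ is the support size of any maximizer of (2). If $b<\nu$, an interference-free network attaining it has amplitudes proportional to such a maximizer. Exactly $\nu$ of its neurons have $\beta_{ij}\ne0$ when $A_j>0$, and none do when $A_j=0$.

**(F2)** (Theorems 10 and 11 there.) For $s>1$ we have $\Gamma_s(p)\ge\frac12L^{1-s}$, and hence $\Phi\le L$. Every maximizer of (2) has support size $\Theta_s(\log p)$.

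## 3 THEORETICAL APPROACH

### 3.1 COST AND SLACK

Define the *size* and *price* of a neuron, the *cost* of the network, and the cost at frequency $j$ by
$$\sigma_i=2\prod_{t=0}^n\frac{\|u_{it}\|_2}{\sqrt{2p}},\qquad\pi_i=\nu^{r-1}\sigma_i^r,\qquad\mathcal C=\sum_i\pi_i,\qquad c_j=\nu^{r-1}\sum_i|\beta_{ij}|^r.$$

**Lemma 1** (cost). *Every network satisfies*
$$\|\theta\|_{2,b}^{-\nu}\le B_p\Big(\sum_i\sigma_i^r\Big)^{-s}=\gamma_{\rm IF}\,(\Phi/\mathcal C)^s,$$
*with equality if the weight vectors within each neuron have equal norms. Moreover $\sum_jc_j\le\mathcal C$ and $\sum_jA_j\le\sum_i\sigma_i$. (Proof: Appendix A.1.)*

This restates the single-neuron budget of Anonymous (2026). It shows that $\gamma^*=\gamma_{\rm IF}$ exactly when margin $1$ forces $\mathcal C\ge\Phi$.

For a network with $h(\theta)\ge1$ and $\delta\ne0$, the *slack*
$$G_\delta(x)=f(x)[y(x)]-f(x)[y(x)-\delta]-1$$
is non-negative. Put $e_\delta=\sum_jA_j\kappa_j(\delta)-1$. Expansion (1) gives
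$$\tilde G_\delta(q)=\frac12\sum_l(1-\rho^{l\delta})z(l,q)\quad(q\ne0),\qquad0\le\mathbb E(G_\delta+G_{-\delta})\le2e_\delta.\tag{3}$$
The earlier upper bounds use only the mean of the slack. We also use its non-negativity at each input, which limits the interference a network can carry.

### 3.2 THE PRICE OF AN IMPERFECT FEATURE

Lemma 7 of Anonymous (2026) gives $c_j\ge A_j^r$ when the interference at $j$ vanishes. Its proof arranges the neurons' contributions in a triangular *chain matrix*. We keep this matrix and quantify what happens when it is only nearly triangular. Write $\|H\|_r^r$ for the sum of the $r$th powers of the singular values, and put
$$\Lambda=\frac{e^{4(s-1)}-1}{2s}.$$

**Lemma 2** (nearly triangular matrices). *Let $s>1$. If a complex $N\times N$ matrix $H$ has unit diagonal and strictly lower triangular part $E$, then $\|H\|_r^r\ge N-\Lambda\|E\|_F^2$. (Proof: Appendix A.2.)*

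Nothing is assumed above the diagonal. This matters because the logits do not determine those entries of the chain matrix.

**Proposition 3** (saving from interference). *Let $s>1$ and*
$$I_j=\sum_{\emptyset\ne T\subseteq[n]}\binom{\nu}{|T|}^{-1}|\beta_{j,T}|^2.$$
*In any product network, $c_j\ge A_j^r-\Lambda A_j^{r-2}I_j$ whenever $A_j>0$. (Proof: Appendix A.3.)*

## 4 MODULAR ADDITION

**Many operands.** Our main result extends (F1) to all networks.

**Theorem 4** (global optimum). *For every $s>1$ there is a constant $C_s$ with the following property. Let $p$ be an odd prime, $\nu\ge\lceil8\ln p\rceil^{C_s}$ and $b=\nu/s$. Then*
$$\gamma^*=\nu^{1-s}B_p\,\Gamma_s(p).$$
*Every network attaining this value, at any width, satisfies:*

1. *it is interference-free, and the weight vectors of each neuron are sinusoids of one common frequency;*
2. *its amplitudes are proportional to a maximizer of (2);*
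3. *it has exactly $\nu K$ non-zero neurons, where $K=\Theta_s(\log p)$ is the support size of that maximizer.*

*Informal proof (full proof in Appendices B.1–B.3).* Suppose $h(\theta)=1$ and $\mathcal C\le\Phi$. A coarse version of the chain matrix shows that every frequency is either *heavy*, with amplitude at least an inverse power of $\log p$, or too expensive for the coverage it supplies. Let $D$ be the total saving that Proposition 3 allows at the heavy frequencies.

The minimality of $\Phi$ gives each heavy frequency an offset that it covers well and whose mean slack is at most about $D$. Non-negativity of that slack then bounds $I_j$ by $D$ times a negative power of $\nu$, up to powers of $\log p$. For large $\nu$ this forces $D=0$. □

**Near the matched norm.** In the dense regime no lower bound on the number of operands is needed beyond $n\ge2$.

**Theorem 5.** *Let $n\ge2$, let $p$ be an odd prime, and let $\nu-\frac1{4p}\le b<\nu$. Then*
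$$\gamma^*=\gamma_{\rm IF}=\frac p{p-1}\,B_p\Big(\frac{\nu(p-1)}2\Big)^{1-s}.$$
*Every maximizer is interference-free and has equal amplitudes at all frequencies. (Proof: Appendix B.4.)*

**Weight decay.** Theorem 4 fixes $s$ while $\nu$ grows. If $b$ is fixed instead, interference can help.

**Theorem 6** (counterexample). *Let $p=3$, $2\le b\le2.2$, $\nu\ge3$ and $\alpha_b=0.9156\,(3/2)^{b-2}$, so that $\alpha_b<0.994$. There is a network with $2\lceil\nu/3\rceil+1$ neurons whose normalized margin is at least*
$$\frac{\alpha_b^{-\nu/b}}{126\,\nu}\;\gamma_{\rm IF}.$$
*At $b=2$ the factor is at least $1.045^\nu/(126\nu)$, which exceeds $1$ for every $\nu\ge240$. In particular, Conjecture 20 of Anonymous (2026) is false.*

*Informal proof (full proof in Appendix B.5).* Represent residues by $-1,0,1$ and form the integer $D=\sum_ta_t-c$. We want logits that are positive exactly when $3\mid D$. After multiplication by $(-1)^D$, which costs a product neuron nothing, this pattern changes sign only about $2\nu/3$ times on $[-\nu,\nu]$.

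About $2\nu/3$ real exponentials in $D$ therefore suffice, and each is one neuron. At $b=2$, removing a third of the neurons gains roughly $(3/2)^{\nu/2}$. For a suitable spacing of the exponents, the larger weights lose less than this. □

Sign representation by a product of linear factors in one monomial is used for parity by Basu et al. (2008, Thm. 4.1). Our construction adds the sign twist and the control of the norm.

**How much interference can gain.** At $b=2$ the earlier upper bound permits a gain of $\nu^{\nu/2-1}$. For fixed $p$, the next theorem reduces this to a single exponential.

**Theorem 7** (upper bound). *For every odd prime $p$ and $2\le b<\nu$,*
$$\gamma^*\le\frac p{p-1}\,B_p\Big(\frac{e\ln(2p)}{s-1}\Big)^{s-1}.$$
*Together with Theorem 6, this gives, for $p=3$, $b=2$ and $\nu\ge3$,*
$$\frac{1.045^\nu}{126\,\nu}\le\frac{\gamma^*}{\gamma_{\rm IF}}\le3.2^\nu.$$
*(Proof: Appendix B.6.)*

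The proof deletes any chosen neuron at the expense of two operands. It is a margin-preserving form of the substitution method from algebraic complexity (Bürgisser et al., 1997).

## 5 DISCUSSION

For a fixed exponent $s$ and enough operands, the absence of interference follows from margin maximization. The programme (2) then describes the exact frequencies, amplitudes and width of every global maximizer. Under weight decay the programme can miss the optimum, because narrow networks with non-sinusoidal weights may be cheaper.

**Limitations.** We have not optimized $C_s$, and Theorem 4 should be read as an asymptotic statement. The counterexample uses $p=3$ and many operands, and we do not know whether larger primes admit one. The case $n=b=2$ remains open, as does the exact exponential rate in Theorem 7. All results concern global optima of product networks. They make no claim about power activations or about the solutions found by gradient descent.

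## APPENDIX

**Appendix organization.** Appendix A contains the proofs for Section 3. Appendices B.1–B.3 prove Theorem 4, and B.4–B.6 prove Theorems 5–7. We use Rotfel'd's inequality $\|X+Y\|_r^r\le\|X\|_r^r+\|Y\|_r^r$, valid for complex matrices and $0<r\le1$ (see Thompson, 1976).

## A PROOFS FOR SECTION 3

### A.1 PROOF OF LEMMA 1

AM–GM gives $\sigma_i\le B_p\|\omega_i\|_2^\nu$, with equality when the $\nu$ norms agree. Raising to the power $r$ and summing proves the first claim.

A *class* is a set $\{\pm j\}\subseteq\mathbb Z_p$, where $j=0$ is allowed. Let $P_{it}(j)$ be the fraction of the Fourier energy of $u_{it}$ that lies in the class of $j$. Thus $P_{it}$ is a probability distribution on classes. By Parseval, for $l\ne0$,
$$|z_i(l,q)|^2=\sigma_i^2\,2^{\#\{t:\,l+q_t=0\}}\,P_{i0}(l)\prod_{t=1}^nP_{it}(l+q_t).\tag{4}$$
For $j\in F$ put $\lambda_{ij}=\nu^{-1}\sum_{t=0}^nP_{it}(j)$, so that $\sum_j\lambda_{ij}\le1$. By AM–GM, $|\beta_{ij}|\le\sigma_i\lambda_{ij}^{\nu/2}$. Since $\nu\ge b\ge2$, we obtain $\sum_j|\beta_{ij}|^r\le\sigma_i^r$ and $\sum_j|\beta_{ij}|\le\sigma_i$. Summing over $i$ proves the other two claims. □

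### A.2 PROOF OF LEMMA 2

Put $w=4(s-1)$, $C=e^w-1$, $\vartheta=C/(1+C)=1-e^{-w}$ and $m=2s-1=1+w/2$.

*Step 1: a scalar inequality.* We claim that
$$\ln\frac{1+Cy^m}{1+C}\le\vartheta m(y-1)\qquad(y\ge0).\tag{5}$$
The bounds $e^w\ge1+w$ and $\tanh(w/2)\le w/2$ give $m-1\le\vartheta m\le w$.

Let $\varphi(y)=(1-\vartheta+\vartheta y^m)e^{-\vartheta m(y-1)}$. Its derivative has the sign of $y^{m-1}-\vartheta y^m-(1-\vartheta)$. This expression is negative at $0$ and zero at $1$. It increases up to $(m-1)/(\vartheta m)\le1$ and decreases afterwards. Hence the maximum of $\varphi$ is at $0$ or $1$. As $\varphi(0)=e^{\vartheta m-w}\le1=\varphi(1)$, (5) follows.

*Step 2: telescoping determinants.* By continuity we may assume that $H$ is invertible. Let $y_1,\dots,y_N$ be the $r$th powers of its singular values. With $\mathbf e_t$ the standard basis, set
$$M_0=(H^*H)^{r/2-1},\qquad M_t=M_{t-1}+C\mathbf e_t\mathbf e_t^*.$$
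Let $h_t^*$ be row $t$ of $H$, and let $d_t=h_t^*M_{t-1}h_t$. Then
$$\sum_td_t=\sum_ty_t+C\|E\|_F^2.\tag{6}$$
Cauchy–Schwarz gives $1=|\mathbf e_t^*h_t|^2\le d_t\,\mathbf e_t^*M_{t-1}^{-1}\mathbf e_t$. Therefore
$$\frac{\det M_t}{\det M_{t-1}}=1+C\mathbf e_t^*M_{t-1}^{-1}\mathbf e_t\ge1+\frac C{d_t}.$$
The product of the left sides is $\det(I+CM_0^{-1})=\prod_t(1+Cy_t^m)$. The convex function $d\mapsto\ln(1+C/d)$ has slope $-\vartheta$ at $d=1$. Using its tangent there, and (5),
$$-\vartheta\sum_t(d_t-1)\le\sum_t\ln\frac{1+Cy_t^m}{1+C}\le\vartheta m\sum_t(y_t-1).$$
Substituting (6) gives $(m+1)\sum_t(y_t-1)\ge-C\|E\|_F^2$. Since $m+1=2s$, this is the claim. □

### A.3 PROOF OF PROPOSITION 3

The weights are real, so there are numbers $\xi_{it}$ of modulus one with $\tilde u_{it}(-j)=\xi_{it}\tilde u_{it}(j)$. Thus $\beta_{j,T}=\sum_i\beta_{ij}\prod_{t\in T}\xi_{it}$. Following Anonymous (2026, Lemma 15), put
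$$m_i=(1,\ \xi_{i1},\ \xi_{i1}\xi_{i2},\ \dots,\ \xi_{i1}\cdots\xi_{in})^\top,\qquad H=\beta_j^{-1}\sum_i\beta_{ij}m_im_i^*.$$
The diagonal entries of $H$ are $1$. The entries below the diagonal are $\beta_{j,T}/\beta_j$, one for each non-empty interval $T\subseteq[n]$. Each $m_im_i^*$ has the single non-zero singular value $\nu$. Rotfel'd's inequality and Lemma 2 give
$$c_j\ge A_j^r-\Lambda A_j^{r-2}\,\frac1\nu\sum_{T\text{ interval}}|\beta_{j,T}|^2.$$
Now average over all orderings of the operands. There are $\nu-u$ intervals of length $u$, so a set of size $u$ receives weight $\frac{\nu-u}\nu\binom nu^{-1}=\binom\nu u^{-1}$. □

## B PROOFS FOR SECTION 4

### B.1 SETTING FOR THEOREM 4

Fix $s>1$ and put $k=\lceil4s\rceil+20$. In B.1–B.3, the notation $X\lesssim Y$ means $X\le L^CY$ with $C$ depending only on $s$. Since $L\ge9$, this absorbs all constants that depend on $s$. Finitely many times we require $\nu$ to exceed such a power of $L$. The constant $C_s$ is chosen last, to meet all these requirements.

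Consider a network with
$$h(\theta)=1,\qquad\mathcal C\le\Phi\le L.$$
For each neuron, choose $j_i\in F$ maximizing $\lambda_{ij}$. Define its *impurity* and the total impurity by
$$\eta_i=1-\prod_{t=0}^nP_{it}(j_i),\qquad\eta=\sum_i\pi_i\eta_i\le L.$$
We will show that $\mathcal C=\Phi$, that $\eta=0$, and that the network is interference-free.

A *word* on a set of slots assigns a class to each slot. Under the product of the distributions $P_{it}$, the non-constant words on any set of slots have total probability at most $\eta_i$.

For $j\ne j_i$ we have $\lambda_{ij}\le\frac12$. Also $\sum_{j\ne j_i}\lambda_{ij}\le1-\lambda_{ij_i}\le\eta_i$. If $R$ is a set of at least $2\nu/3$ slots, AM–GM therefore gives
$$\sum_{j\in F\setminus\{j_i\}}\prod_{t\in R}P_{it}(j)^{r/2}\le\sum_{j\ne j_i}\big(\tfrac32\lambda_{ij}\big)^{b/3}\le2\big(\tfrac34\big)^{b/3}\eta_i\le\nu^{-2}\eta_i.\tag{7}$$
Take $R$ to be all slots and use $(1-\eta_i)^{r/2}\le1-r\eta_i/2$. With (4), this shows that impurity has a cost:
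$$\sum_jc_j+\tfrac r4\,\eta\le\mathcal C.\tag{8}$$
Finally, $\sigma_i=\nu^{s-1}\pi_i^s$ and $\sum_i\pi_i\le L$. Cauchy–Schwarz and Lemma 1 give
$$\sum_i\sigma_i\sqrt{\eta_i}\le\nu^s\sqrt\eta,\qquad e_\delta\le2\sum_i\sigma_i\le\nu^s.\tag{9}$$

### B.2 THREE ESTIMATES

In Lemmas 8 and 9, $R\subseteq[n]$ has size $n'\ge n-3k$.

**Lemma 8** (mixed modes are small). *Take a vector in $\mathbb Z_p^n$ with at most three distinct values on $R$. Let $q$ be obtained by permuting its coordinates in $R$ uniformly at random. Call $l\ne0$ mixed if, among the entries $l+q_t$ with $t\in R$, at most $n'/2$ are zero and at most $n'-k$ lie in any one class. Then*
$$\Big(\mathbb E\Big(\sum_{l\text{ mixed}}|z(l,q)|\Big)^2\Big)^{1/2}\lesssim\nu^{-s-10}\sqrt\eta.$$

*Proof.* Let $n_0(l)$ count the zeros among these entries. By (4), Cauchy–Schwarz and $\sum_{l\ne0}P_{i0}(l)\le2$,
$$\Big(\sum_{l\text{ mixed}}|z_i(l,q)|\Big)^2\le2^{3k+1}\sigma_i^2\sum_{l\text{ mixed}}2^{n_0(l)}\prod_{t\in R}P_{it}(l+q_t).$$
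The last product is the probability of a non-constant word. Its expectation is the probability of that word's permutation orbit, divided by the size $O_l$ of the orbit.

The most frequent class occurs between $n'/3$ and $n'-k$ times, so $O_l\ge\binom{n'}k$. Also $O_l\ge\binom{n'}{n_0(l)}$. It follows that $2^{n_0(l)}/O_l\lesssim\nu^{-k}$. For $n_0(l)\le k$ this comes from the first bound. Otherwise use the second: the sequence $2^m/\binom{n'}m$ is log-convex, and it is $\lesssim\nu^{-k}$ at both $m=k$ and $m=\lfloor n'/2\rfloor$.

An orbit involves at most three classes, so it arises from at most six values of $l$. The expectation of the displayed expression is thus $\lesssim\sigma_i^2\eta_i\nu^{-k}$. Minkowski's inequality over $i$ and (9) give the bound $\nu^{s-k/2}\sqrt\eta\le\nu^{-s-10}\sqrt\eta$. □

The next estimate is in the spirit of Wiener's coefficient bound, as used by Boas & Khavinson (1997).

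**Lemma 9** (non-negative slack). *Let $G\in\{G_\delta,G_{-\delta}\}$ and $a\in\mathbb Z_p\setminus\{0\}$. Let $U$ be a uniformly random subset of $R$ of size $u$.*

*(a) If $3k\le u\le n'-3k$, then $\mathbb E|\tilde G(q^0+a\mathbf 1_U)|\lesssim\nu^{-s/2-5}\sqrt{e_\delta}$ for every $q^0$.*

*(b) If $1\le u<3k$, then $\mathbb E|\tilde G(a\mathbf 1_U)|\lesssim\nu^{-1/(2k)}(1+e_\delta)$.*

*Proof.* In case (b) put $q^0=0$. Choose unit numbers $\epsilon_U$ so that the function $X(x)=\mathbb E_U\,\epsilon_U\rho^{-(q^0+a\mathbf 1_U)\cdot x}$ satisfies $\mathbb E_x[GX]=\mathbb E_U|\tilde G(q^0+a\mathbf 1_U)|$. We have $G\ge0$ and $\mathbb EG\le2e_\delta$. For an integer $d\ge1$, Hölder's inequality gives
$$(\mathbb E_x[GX])^{2d}\le(2e_\delta)^{2d-1}\,\mathbb E_x[G|X|^{2d}]\le(2e_\delta)^{2d-1}\,\mathbb E|\tilde G(q)|,\tag{10}$$
where $q=a\sum_{h=1}^d(\mathbf 1_{U_h}-\mathbf 1_{U'_h})$ and the $2d$ sets are independent copies of $U$.

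Call $q$ *good* if, for some $m\ge k$, it has $m$ entries equal to $a$, $m$ entries equal to $-a$, and zeros elsewhere. For $l\neq0$ the residues $l+a$ and $l-a$ lie in different classes. So if $q$ is good, every $l\ne0$ is mixed. Given $m$, a good $q$ is uniformly arranged within $R$. By (3) and Lemma 8, good vectors contribute $\lesssim\nu^{-s-10}$ to $\mathbb E|\tilde G(q)|$. For the other vectors we use $|\tilde G(q)|\le2e_\delta$.

For (a), take $d=1$. The vector is good unless $|U_1\setminus U_1'|<k$. This event has probability at most $k\nu^{2k}/\binom{n'}{3k}\lesssim\nu^{-k}$. By (9), $\mathbb E|\tilde G(q)|\lesssim\nu^{-s-10}$, and (10) gives (a).

For (b), take $d=k$. The vector is good if the $2k$ sets are pairwise disjoint, which fails with probability $\lesssim1/\nu$. So $\mathbb E|\tilde G(q)|\lesssim(1+e_\delta)/\nu$, and (10) gives (b). □

Now fix $j\in F$ and $\delta\ne0$. Put $q_T=-2j\mathbf 1_T$ and $W=G_\delta+\rho^{2j\delta}G_{-\delta}$. By (3), $|\tilde W(q)|\le2e_\delta$ for all $q$, and for $q\ne0$,
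$$\tilde W(q)=\frac12\sum_l\mu_lz(l,q),\qquad\mu_l=(1-\rho^{l\delta})(1-\rho^{(2j-l)\delta}).\tag{11}$$
Note that $|\mu_l|\le4$, $|\mu_j|=2\kappa_j(\delta)$ and $\mu_0=\mu_{2j}=0$. The last property removes the modes that are constant in most slots, for which Lemma 8 gives no bound.

Call $T\subseteq[n]$ *extreme* if $|T|<3k$ or $|T|>n-3k$. For such $T$, let $R$ be the larger of $T$ and $[n]\setminus T$. Let $l^*$ be the common value of $l+(q_T)_t$ on $R$, which is $l$ or $l-2j$. Put
$$Q_l(T)=\nu^{r-1}\sum_i|z_i(l,q_T)|^r.$$

**Lemma 10** (coarse chain). *If $T$ is extreme, possibly empty, and $l\notin\{0,2j\}$, then*
$$|\mu_lz(l,q_T)|\lesssim Q_l(T)^s+\nu^{-s/2-4}\sqrt{e_\delta+\eta}.$$

*Proof.* Let $U\subseteq R$ be uniformly random of a fixed size in $[3k,n'/2]$, where $n'=|R|$. Put $q=q_T-2l^*\mathbf 1_U$, which is non-zero.

Take $m\notin\{0,2j,l\}$. On $R$, the entries $m+q_t$ equal $m^*\neq0$ outside $U$ and $m^*-2l^*$ on $U$. These lie in different classes, because $l^*\ne0$ and $m^*\ne l^*$. So $m$ is mixed. Equation (11) and Lemmas 8 and 9(a) now give
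$$\mathbb E|\mu_lz(l,q_T-2l^*\mathbf 1_U)|\le\varepsilon,\qquad\text{where }\varepsilon\lesssim\nu^{-s/2-5}\sqrt{e_\delta+\eta}.\tag{12}$$

As in A.3, $z_i(l,q_T-2l^*\mathbf 1_U)=z_i(l,q_T)\prod_{t\in U}\xi_{it}$ for unit numbers $\xi_{it}$. Choose a uniformly random sequence of $N-1=\lfloor n'/(6k)\rfloor$ disjoint blocks of size $3k$ in $R$. For $0\le h<N$, let entry $h$ of $m_i\in\mathbb C^N$ be the product of the $\xi_{it}$ over the first $h$ blocks. Set
$$H=\mu_l\sum_iz_i(l,q_T)\,m_im_i^*.$$
Every diagonal entry is $d=\mu_lz(l,q_T)$. Each entry of the strictly lower part $E$ is of the kind in (12). So for some choice of blocks, the moduli of these entries sum to at most $N^2\varepsilon$. The nuclear norm of $E$ is then at most $N^2\varepsilon$, and Hölder's inequality gives $\|E\|_r^r\le N(N\varepsilon)^r$.

The matrix $H-E$ has determinant $d^N$. By AM–GM and Rotfel'd's inequality,
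$$N|d|^r\le\|H-E\|_r^r\le(4N)^r\sum_i|z_i(l,q_T)|^r+N(N\varepsilon)^r.$$
Since $\nu/(12k)\le N\le\nu$, the lemma follows. □

### B.3 PROOF OF THEOREM 4

**Step 1: heavy and light frequencies.** For each $j$ there is an offset with $\kappa_j(\delta)\ge1$, since $\sum_{\delta\neq0}\kappa_j(\delta)=p$. Apply Lemma 10 at that offset with $T=\emptyset$ and $l=j$. With (9), it gives $A_j\lesssim c_j^s+\nu^{-4}$.

We also have $A_j\le\sum_i|\beta_{ij}|\le\nu^{s-1}c_j^s$. Use the first bound when $c_j\ge\nu^{-2}$ and the second otherwise. This yields
$$A_j\lesssim c_j\big(c_j^{s-1}+\nu^{-2}+\nu^{1-s}\big).\tag{13}$$
In particular $\sum_jA_j\lesssim1$, so $e_\delta\lesssim1$ for every $\delta$.

Call $j$ *light* if $A_j\le c_j/(4L)$, and *heavy* otherwise. For $\nu$ large, (13) shows that a heavy frequency has $c_j\gtrsim1$, and hence $A_j\gtrsim1$. The number of heavy frequencies is therefore $\lesssim1$.

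**Step 2: slack and impurity control interference.** We claim that for all $j\in F$ and $\delta\neq0$,
$$\kappa_j(\delta)^2I_j\lesssim\nu^{-1/(2k)}(e_\delta+\eta).\tag{14}$$
Let $\mathcal L=\mathbb Z_p\setminus\{0,j,2j\}$ and $Y_T=\sum_{l\in\mathcal L}|\mu_lz(l,q_T)|$. For $T\ne\emptyset$, equation (11) gives $\kappa_j(\delta)|\beta_{j,T}|\le|\tilde W(q_T)|+Y_T$. Thus
$$\kappa_j(\delta)^2I_j\le2\sum_{u=1}^n\frac{\nu-u}\nu\,\mathbb E_{|T|=u}\big[|\tilde W(q_T)|^2+Y_T^2\big].\tag{15}$$

*The terms with $\tilde W$.* We use $|\tilde W|^2\le2e_\delta|\tilde W|$ and $e_\delta\lesssim1$.

- The levels $u<3k$ contribute $\lesssim\nu^{-1/(2k)}e_\delta$, by Lemma 9(b) with $R=[n]$.
- The levels $3k\le u\le n-3k$ together contribute $\lesssim\nu^{-4}e_\delta$, by Lemma 9(a).
- The levels $u>n-3k$ have weight at most $3k/\nu$ each and contribute $\lesssim e_\delta/\nu$.

*The terms with $Y_T$, for $T$ not extreme.* For $l\in\mathcal L$, the residues $l$ and $l-2j$ are non-zero and lie in different classes. So $l$ is mixed for $R=[n]$. By Lemma 8 these terms contribute $\lesssim\nu^{-19}\eta$.

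*The terms with $Y_T$, for $T$ extreme.* For $l\in\mathcal L$ put $p_i(l,T)=|z_i(l,q_T)|^2/\sigma_i^2$. By (4), this is the probability of a non-constant word on all $\nu$ slots. The word determines the class of $l$ from slot $0$. It then determines $T$ as the set of slots in a different class. So each word arises at most twice, and $V_l(T)=\sum_i\pi_ip_i(l,T)$ satisfies
$$\sum_{T\neq\emptyset}\sum_{l\in\mathcal L}V_l(T)\le2\eta.\tag{16}$$

Fix a non-empty extreme $T$. Split $Q_l(T)=\sum_i\pi_ip_i(l,T)^{r/2}$ as $Q_l'+Q_l''$, where $Q_l'$ collects the neurons with $j_i=\pm l^*$. Let $w_l$ be the total price of those neurons, so that $\sum_lw_l\le2L$. Hölder's inequality and (7) give
$$(Q_l')^s\le w_l^{s-1}\sqrt{w_lV_l(T)},\qquad\sum_lQ_l''\le2\nu^{-2}\eta.$$
The second bound implies $\nu^{s-1}\sum_l(Q''_l)^s\lesssim\nu^{-2}\sqrt\eta$.

At most $2L\nu$ values of $l$ have $w_l\ge1/\nu$. For these, use Lemma 10 and $w_l\le L$. For the other values, use $|z(l,q_T)|\le\nu^{s-1}Q_l(T)^s$ and $(\nu w_l)^{s-1}\le1$. Summing and applying Cauchy–Schwarz,
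$$Y_T\lesssim\sum_l\sqrt{w_lV_l(T)}+\nu^{-2}\sqrt{e_\delta+\eta}\lesssim\Big(\sum_lV_l(T)\Big)^{1/2}+\nu^{-2}\sqrt{e_\delta+\eta}.$$
In (15), each set $T$ has weight $\binom\nu{|T|}^{-1}\le1/\nu$, and the extreme sets have total weight at most $6k$. By (16) their contribution is $\lesssim(e_\delta+\eta)/\nu$. This proves (14).

**Step 3: the saving is zero.** Put
$$S=\sum_{j\text{ heavy}}A_j^r,\qquad\ell=\sum_{j\text{ light}}c_j,\qquad D=\Lambda\sum_{j\text{ heavy}}A_j^{r-2}I_j.$$
Proposition 3 and (8) give
$$S+\ell+\tfrac r4\,\eta\le\mathcal C+D\le\Phi+D.\tag{17}$$
By Step 1, $D\lesssim\max_{j\text{ heavy}}I_j$. Applying (14) at offsets with $\kappa_j(\delta)\ge1$ shows that $D\lesssim\nu^{-1/(2k)}$.

The light frequencies together cover any offset by at most $\ell/(2L)$. Also, if $v\ge0$ covers every offset by at least $1-\epsilon$, with $\epsilon\ge0$, then homogeneity gives
$$\sum_jv_j^r\ge\Phi\,(1-\epsilon)_+^r\ge\Phi-L\epsilon.\tag{18}$$

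Suppose that $D>0$, and fix a heavy $j$. Put $\alpha=rA_j^{r-1}\gtrsim1$ and $\tau=2D/\alpha$. For $\nu$ large we have $\tau\le A_j$. Let $v$ consist of the heavy amplitudes, with $A_j$ lowered by $\tau$, and zeros at the light frequencies. By concavity and (17),
$$\sum_{j'}v_{j'}^r\le S-\alpha\tau\le\Phi-\ell-D.$$
By (18), $v$ covers some offset $\delta$ by at most $1-(\ell+D)/L$. That coverage is at least $1+e_\delta-\ell/(2L)-\tau\kappa_j(\delta)$. Hence
$$e_\delta+D/L\le\tau\kappa_j(\delta).$$
Since $e_\delta\ge0$, this gives $\kappa_j(\delta)\ge\alpha/(2L)\gtrsim1$. It also gives $e_\delta\le2\tau\lesssim D$.

Next apply (18) to the heavy amplitudes themselves. Whatever the value of $D$, this gives $S\ge\Phi-\ell/2$, and (17) becomes
$$\tfrac12\ell+\tfrac r4\,\eta+(\Phi-\mathcal C)\le D.\tag{19}$$
So $\eta\lesssim D$. Now (14), at the offset just found, yields $I_j\lesssim\nu^{-1/(2k)}D$ for every heavy $j$. Therefore $D\lesssim\nu^{-1/(2k)}D$, which is impossible once $C_s$ is large enough. We conclude that $D=0$.

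**Conclusion.** By (19), $\ell=\eta=0$ and $\mathcal C=\Phi$. Heavy frequencies have $I_j=0$. At a light frequency every $\beta_{ij}$ vanishes, and so does every $\beta_{j,T}$. Thus the network is interference-free. Since $\eta=0$, each neuron is a sinusoid of frequency $j_i$ in every slot.

We have shown that no network of margin $1$ has $\mathcal C<\Phi$, so Lemma 1 and (F1) give $\gamma^*=\gamma_{\rm IF}$. Any maximizer, scaled to margin $1$, has $\mathcal C\le\Phi$ by Lemma 1. It therefore satisfies assertion 1. Each of its neurons has $\beta_{ij}\ne0$ for exactly one $j$, so assertions 2 and 3 follow from (F1) and (F2). □

### B.4 PROOF OF THEOREM 5

The hypotheses give $1-r\le1/(4p\nu)$ and $s-1\le1/35$. Hence $\Lambda\le2.2(1-r)$.

Let $h(\theta)=1$, and put $S=\sum_{\delta\ne0}\mathbb EG_\delta\ge0$ and $a_j=pA_j/2$. Inverting (1) in $\delta$ gives
$$\frac p2\sum_qz(j,q)\rho^{q\cdot x}=1-\sum_{\delta\ne0}G_\delta(x)\rho^{-j\delta}.$$
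We have $G_\delta\ge0$ and $\sum_{j\in F}\cos(2\pi j\delta/p)=-\frac12$. It follows that
$$|a_j-1|\le S,\qquad\sum_ja_j\ge|F|+\frac S2,\qquad\frac p2|\beta_{j,T}|\le S\quad(T\ne\emptyset).$$
The last bound gives $(p/2)^2I_j\le nS^2/2$.

*Case $S\le\frac12$.* On $[\frac12,\frac32]$ we have $a^{r-2}\le4$. Taylor's theorem gives $a_j^r\ge1+r(a_j-1)-2(1-r)S^2$. By Lemma 1 and Proposition 3,
$$(p/2)^r\mathcal C\ge|F|+\frac{rS}2-|F|(1-r)(2+4.4n)S^2\ge|F|+0.48S-0.55S^2.$$
This is at least $|F|$, and it exceeds $|F|$ unless $S=0$.

*Case $S>\frac12$.* We have $c_j\ge\nu^{r-1}A_j^r$ and $a_j\le1+S$. Hence
$$(p/2)^r\mathcal C\ge\big(\nu(1+S)\big)^{r-1}\,|F|\Big(1+\frac S{p-1}\Big).$$
Since $\nu\le(3/2)^\nu\le(1+S)^\nu$, we get $\big(\nu(1+S)\big)^{1-r}<(1+S)^{1/p}\le1+S/p$. So the right side exceeds $|F|$.

In both cases $\mathcal C\ge|F|(2/p)^r$, with equality only if $S=0$. The constant vector $v_j=2/p$ covers every offset by exactly $1$, so $\Phi\le|F|(2/p)^r$. By (F1) and Lemma 1, some network of margin $1$ has $\mathcal C\le\Phi$. Hence $\Phi=|F|(2/p)^r$ and $\gamma^*=\gamma_{\rm IF}$, with the stated value. A maximizer has $S=0$, so all $a_j$ equal $1$ and all interference vanishes. □

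### B.5 PROOF OF THEOREM 6

**The network.** Represent $\mathbb Z_3$ by $\{-1,0,1\}$ and put $D=a_1+\dots+a_n-c$. This is an integer with $|D|\le\nu$, and $c$ is the correct label exactly when $3\mid D$. Set
$$M=\lceil\nu/3\rceil,\qquad\tau=\frac9{4M},\qquad\zeta=e^{-\tau},\qquad X=e^{2\tau D/3}.$$
We use the finite form of Jacobi's triple product, which is a case of the $q$-binomial theorem (Andrews, 1976, Ch. 3):
$$\Pi(D):=\prod_{m=1}^M(1-\zeta^{2m-1}X)(1-\zeta^{2m-1}X^{-1})=\sum_{l=-M}^M(-1)^l\zeta^{l^2}\begin{bmatrix}2M\\M+l\end{bmatrix}_{\zeta^2}X^l.$$
Here $\left[\begin{smallmatrix}N\\h\end{smallmatrix}\right]_{\zeta^2}=\prod_{m=1}^h\frac{1-\zeta^{2(N-h+m)}}{1-\zeta^{2m}}$. Define the logits by
$$f(x)[c]=e^{\pi^2/(6\tau)}(-1)^D\,\Pi(D).$$
With $v=l/M$, term $l$ is a single product neuron. Its weight vectors are multiples of $a\mapsto(-1)^ae^{\pm3va/2}$, which has squared norm $1+2\cosh3v$. We scale them to have equal norms within each neuron. There are $2M+1$ neurons.

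**The margin.** The zeros of $\Pi$ are at $|D|=3m-\frac32$ for $1\le m\le M$. If $|D|\in\{3d-1,3d,3d+1\}$ and $|D|\le3M$, exactly $d$ factors are negative. So the logit is positive when $3\mid D$ and negative otherwise.

At $|D|=3d$ the factors are $1-\zeta^{2m-1-2d}$ and $1-\zeta^{2m-1+2d}$. Each positive odd number occurs at most twice as the absolute value of an exponent. Also $|1-\zeta^{-o}|\ge1-\zeta^o$ for $o>0$. Finally,
$$-\sum_{o\ge1\text{ odd}}\ln(1-\zeta^o)=\sum_{m\ge1}\frac1{2m\sinh(m\tau)}\le\frac{\pi^2}{12\tau}.$$
Hence $|\Pi(\pm3d)|\ge e^{-\pi^2/(6\tau)}$, and the margin is at least $1$.

**The sizes.** The logarithm of each Gaussian binomial coefficient is at most
$$-\sum_{m\ge1}\ln(1-\zeta^{2m})=\sum_{m\ge1}\frac1{m(e^{2m\tau}-1)}\le\frac{\pi^2}{12\tau}.$$
So the coefficient of neuron $l$ has modulus at most $e^{\pi^2M/9-9Mv^2/4}$. Put $\chi=e^{2\pi^2/27}<2.078$. Since $\nu\le3M\le\nu+2$,
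$$\sigma_l\le2\chi\,\psi(l/M)^{\nu/2},\qquad\psi(v)=\frac\chi6\,e^{-3v^2/2}(1+2\cosh3v).$$
Completing squares,
$$\psi(v)=\frac\chi6\Big(e^{-3v^2/2}+e^{3/2}e^{-3(v-1)^2/2}+e^{3/2}e^{-3(v+1)^2/2}\Big).$$
In particular $\psi\le\chi(2+e^{3/2})/6<9/4$. Comparison with an integral gives $\sum_{l\ge1}e^{-3l^2/(2M^2)}\le M\sqrt{\pi/6}$. Therefore
$$\sum_{l=-M}^M\psi(l/M)\le3M\cdot\frac{\chi(1+e^{3/2})\sqrt{\pi/6}}9+\frac{\chi(1+2e^{3/2})}6.$$
The two fractions equal $0.9155\ldots$ and $3.449\ldots$, so the sum is at most $0.9156(\nu+6)$. Using $\psi^{b/2}\le(3/2)^{b-2}\psi$, we obtain
$$\sum_l\sigma_l^r\le(2\chi)^r\alpha_b(\nu+6).$$

**The comparison.** Since $s\le\nu/2$,
$$\mathcal C^s\le2\chi\,\nu\,\alpha_b^s(1+6/\nu)^s\le2\chi e^3\nu\,\alpha_b^s.$$
For $p=3$ there is one frequency and $\Gamma_s(3)=3/2$, so $\Phi^s=2/3$. By the equality case of Lemma 1, the normalized margin is at least $\gamma_{\rm IF}\,\alpha_b^{-s}/(3\chi e^3\nu)$, and $3\chi e^3<126$.

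At $b=2$ we have $0.9156\cdot1.045^2<1$. The ratio $1.045^\nu/\nu$ increases for $\nu\ge240$, and $1.045^{240}>38000>126\cdot240$. □

### B.6 PROOF OF THEOREM 7

**Lemma 11** (deleting a neuron). *Suppose a network on $n\ge3$ operands has margin at least $1$, and choose any one of its neurons. There is a network on $n-2$ operands with margin at least $1$ in which that neuron is absent and every other size has grown by a factor of at most $2p$.*

*Proof.* For a probability distribution $\phi$ on $\mathbb Z_p^2$, set
$$f'(x')[c]=\sum_{a,a'}\phi(a,a')\,f(x',a,a')[c+a+a'].$$
This has margin at least $1$. It is a product network whose output vectors are
$$u'_{i0}(c)=\sum_{a,a'}\phi(a,a')\,u_{i,n-1}(a)\,u_{in}(a')\,u_{i0}(c+a+a').$$
Since $\|u'_{i0}\|_2\le\|u_{i,n-1}\|_2\|u_{in}\|_2\|u_{i0}\|_2$, sizes grow by at most $2p$. It remains to choose $\phi$ so that the chosen neuron has a constant output vector. It can then be deleted without changing the margin.

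Let $u,v$ be its last two weight vectors. Suppose that on some line $a+a'=y$ the numbers $u(a)v(a')$ have $0$ in their convex hull. A suitable $\phi$ on that line then makes the output vector zero.

Otherwise $u$ and $v$ have no zero entries, and the sign of $u(a)v(a')$ depends only on $a+a'$. Then $u(a+1)/u(a)$ and $v(a'+1)/v(a')$ have one common sign for all $a,a'$. This sign is positive because $p$ is odd. So $u(a)v(a')$ has constant sign, and $\phi\propto1/|u(a)v(a')|$ makes the output vector constant. □

Take a network of margin $1$, order its sizes as $\sigma_1\ge\sigma_2\ge\cdots$, and put $S=\sum_i\sigma_i^r$. Let $d=\lfloor(s-1)/\ln(2p)\rfloor$. Then $2d\le2(s-1)\le n-1$, so Lemma 11 can delete the first $d$ neurons in turn.

Any network of margin at least $1$ has $\sum_jA_j\ge(p-1)/p$, by averaging $e_\delta\ge0$ over $\delta\neq0$. By Lemma 1, its total size is at least this large. For the reduced network this gives
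$$\frac{p-1}p\,(2p)^{-d}\le\sum_{i>d}\sigma_i\le\sigma_{d+1}^{1-r}S\le(d+1)^{1-s}S^s.$$
We have $(2p)^d\le e^{s-1}$ and $d+1\ge(s-1)/\ln(2p)$. The normalized margin is at most $B_pS^{-s}$ by Lemma 1, which proves the general bound.

For $p=3$ and $b=2$ we have $\nu=2s$ and $\gamma_{\rm IF}=\frac32\nu^{1-s}B_p$. Hence
$$\frac{\gamma^*}{\gamma_{\rm IF}}\le(2e\ln6)^{s-1}\Big(\frac s{s-1}\Big)^{s-1}\le e\cdot9.75^{s-1}\le3.2^\nu.\qquad\square$$
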